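\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bx}{\mathbf x}
\newcommand{\bs}{\mathbf s}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\lmo}{\mathrm{LMO}}
\newcommand{\AvgFW}{\textsc{AvgFW}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Energy Proof of the Local Rate of\\ the Averaged Frank-Wolfe Method, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
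\maketitle

\begin{abstract}
The averaged Frank-Wolfe method steps toward a running mean of its oracle outputs, taken with weights of order $1/k^p$. Chen and Sun state that for smooth, strongly convex objectives its error is $O(1/k^{3p/2})$ once the optimal manifold is identified. We show that this statement is true exactly when $p\le 2/5$, where it has a proof of a few lines. For $p>4/7$ it fails even on a nondegenerate polytope. We then repair it for all $p<1$. If the atoms settle on the smallest face containing the solution, and the Hessian is Lipschitz near the solution, then the error is in fact $O(1/k^{2p})$. The proof adds two one-step inequalities whose cross terms cancel.
\end{abstract}

\section{INTRODUCTION}

The method of \citet{fw} replaces projections by linear subproblems, which makes it attractive over sets that promote sparsity \citep{jaggi}. It applies to the problem
\[
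\underset{x\in\mD}{\mathrm{minimize}}\quad f(x),
\]
where $\mD\subset\R^n$ is compact and convex, and it accesses $\mD$ through the \emph{linear minimization oracle} $\lmo_\mD(x)=\argmin_{s\in\mD}\nabla f(x)^Ts$. To damp the oscillation of the oracle's outputs, or \emph{atoms}, \citet{cs22,cs23} average them:
\[
\begin{array}{rcl}
\bs_k&\in&\lmo_\mD(\bx_k),\\[.5ex]
\bar\bs_k&=&\bar\bs_{k-1}+\beta_k(\bs_k-\bar\bs_{k-1}),\\[.5ex]
\bx_{k+1}&=&\bx_k+\gamma_k(\bar\bs_k-\bx_k),
\end{array}
\qquad \gamma_k=\frac{c}{c+k},\quad \beta_k=\gamma_k^p .
\tag{\AvgFW}
\]
The method starts from $\bx_0\in\mD$. Since $\beta_0=\gamma_0=1$, we have $\bx_1=\bar\bs_0=\bs_0$.

We keep their assumptions throughout: $f$ is $L$-smooth and $\mu$-strongly convex on a neighborhood of $\mD$, $0<p<1$, and $c\ge 3p/2+1$. We write $\bx^*$ for the solution and set
\[
h_k=f(\bx_k)-f(\bx^*),\qquad \eta_k=\gamma_k/\beta_k=\Theta(1/k^{1-p}).
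\]
Norms are Euclidean. Implied constants may depend on the problem and the run, but not on $k$.

\paragraph{The claimed rate.}
The main theorem of \citet[Theorem 4.3]{cs23} asserts that
\begin{equation}\label{eq:claim}
h_k=O(1/k^{3p/2})
\end{equation}
after \emph{manifold identification}, which they define as follows.
\begin{itemize}
\item[(I)] $\lmo_\mD(\bx_k)\subseteq\lmo_\mD(\bx^*)$ for all large $k$.
\end{itemize}
They illustrate this on the one-norm ball, by atoms supported within the support of $\bx^*$. To state that version in general, let $\mF$ be the smallest face of $\mD$ containing $\bx^*$, so that $\bx^*$ lies in the relative interior of $\mF$.
\begin{itemize}
\item[(S)] $\bs_k\in\mF$ for all large $k$.
\end{itemize}
We call the problem \emph{nondegenerate} if $\lmo_\mD(\bx^*)=\mF$. In that case (I) implies (S). We will also use a condition that does not appear in their theorem, although the least-squares and logistic losses in their experiments satisfy it.
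\begin{itemize}
\item[(H)] $f$ has a Lipschitz continuous Hessian near $\bx^*$.
\end{itemize}

\paragraph{Averaging as inertia.}
In (\AvgFW) the oracle acts as a force, and $\bar\bs_k-\bx^*$ acts as a velocity. This suggests tracking a potential energy plus a kinetic energy,
\begin{equation}\label{eq:energy}
\mE_k=W_k+\frac{\eta_k}{2}\|\bar\bs_k-\bx^*\|^2,
\qquad
W_k=\max_{s\in\mD}\nabla f(\bx_k)^T(\bx^*-s)\ge 0 .
\end{equation}
Under (H) this energy dissipates. Without (H) the oracle can keep supplying energy, and the iterates can orbit $\bx^*$ at a distance of order $\eta_k$.

\paragraph{Contributions.}
The published theorem cannot be proved at full strength, because it is false for $p>2/5$. We prove it for every $p$ for which it is true, and prove a corrected form for all $p<1$.
\begin{center}
\begin{tabular}{llll}
\toprule
Hypotheses & Bound on $h_k$ & Theorem & \eqref{eq:claim} is guaranteed\\
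\midrule
(I), as published & $O(1/k^{1-p})$ & \ref{th:global} & if and only if $p\le 2/5$\\
(S) & $O(1/k^{q})$ for $q\le 2-2p$, $q<c$ & \ref{th:local} & if and only if $p\le 4/7$\\
(S) and (H) & $O(1/k^{2p})$ & \ref{th:main} & for all $p<1$\\
\bottomrule
\end{tabular}
\end{center}
\begin{itemize}
\item All three bounds are proved from scratch in Appendix \ref{app:upper}, using one-step inequalities. We need no formulas for the averaging weights, no unrolled recursion, no separate decay estimate for $\bar\bs_k-\bx_k$, and no auxiliary sequence of projected atoms.
\item The two ``only if'' statements come from examples in $\R^3$ and $\R^4$. They are built in Appendix \ref{app:lower} and play no part in the convergence proofs.
\end{itemize}

\subsection{Related works}

\paragraph{Averaged FW.}
The rate \eqref{eq:claim} first appeared in \citet{cs22}, with essentially the argument of \citet{cs23}. We know of no other proof and no earlier correction. Our global bound treats $\bar\bs_k$ as an inexact oracle, as in \citet{jaggi} and \citet{fg}. Its error is bounded in the way \citet{mhk} bound the error of an averaged gradient.

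\paragraph{Open-loop step sizes.}
Using a ball around $\bx^*$ to bound the oracle's progress is a device of \citet{gm}, also used for herding by \citet{cws}. \citet{bach} and \citet{wkp} prove $O(1/k^2)$ rates for plain Frank-Wolfe with open-loop steps on nondegenerate polytopes. The two-case induction in our proof of Theorem \ref{th:local} is theirs. In view of these rates, our bounds do not show that averaging improves on the plain method.

\paragraph{Energy methods.}
For quadratic $f$, the pair $(\bar\bs_k,\nabla f(\bx_k))$ follows the heavy-ball Frank-Wolfe iteration of \citet{lsg}. Up to the weight $\eta_k$ and a choice of coordinates, \eqref{eq:energy} is then the Hamiltonian of \citet{om}. The closest argument to ours is that of \citet[Theorem 2]{od}, who cancels the same cross terms for constant steps and a Lipschitz oracle. Here the oracle may be discontinuous, the two steps decay at different speeds, and the correspondence is only approximate when $f$ is not quadratic. \citet{orvieto} uses a Lipschitz Hessian to control energy drift in the unconstrained heavy-ball method.

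\paragraph{Cycles in momentum methods.}
Momentum methods that converge on quadratics can cycle on other strongly convex functions \citep{lrp,gtd}. Our examples share with \citet{gtd} the use of a rotationally symmetric planar objective.

\section{THE PROBLEM WITH THE CLAIMED RATE}

\subsection{Small examples}

The first example minimizes over a pyramid with a square base. The solution is the center of the base, and the oracle cycles through the four corners forever. The second example adds a degenerate direction, along which this rotation holds the iterates away from the solution.

\begin{proposition}[Lower bounds]\label{prop:lower}
Fix any $0<p<1$ and $c\ge 3p/2+1$.
\begin{itemize}
\item[(a)] There is a nondegenerate problem over a polytope in $\R^3$, and a run of (\AvgFW) satisfying (I) and (S), with $h_k=\Omega(1/k^{2-2p})$.
\item[(b)] For each $q>1-p$ there is a problem in $\R^4$, and a run satisfying (I), for which $h_k$ is not $O(1/k^q)$.
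\end{itemize}
\end{proposition}
The proof is in Appendix \ref{app:lower}.

\subsection{Consequences for the published rates}

Part (a) contradicts \eqref{eq:claim} when $3p/2>2-2p$, that is, when $p>4/7$. Part (b) contradicts it when $3p/2>1-p$, that is, when $p>2/5$.

For $p>1/2$, part (b) also contradicts the global $O(1/k^p)$ rate of \citet[Theorem 4.1]{cs23}, on which their local argument rests. The induction for that rate substitutes upper bounds on the $h_i$ into terms with negative coefficients.

\section{CONVERGENCE OF THE AVERAGED METHOD}

\subsection{Global convergence}

The average $\bar\bs_k$ remembers about $1/\beta_k$ atoms, and over that many steps the gradient moves by $O(\eta_k)$. Thus $\bar\bs_k$ solves the linear subproblem up to an error $O(\eta_k)$.

\begin{theorem}[Global rate]\label{th:global}
Every run of (\AvgFW) satisfies $h_k=O(1/k^{1-p})$. In particular $\bx_k\to\bx^*$, and \eqref{eq:claim} holds for $p\le 2/5$.
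\end{theorem}
The proof is in Appendix \ref{app:global}.

\subsection{Manifold identification}

Condition (S) is automatic when $\bx^*$ is in the relative interior of $\mD$. It is also automatic for a nondegenerate problem over a polytope. There, each of the finitely many vertices outside $\mF$ is strictly suboptimal for the oracle at $\bx^*$, and hence at $\bx_k$ for large $k$. Under (S), the potential $W_k$ controls the distance to the solution, which improves the rate.

\begin{theorem}[Local rate]\label{th:local}
Under (S), $h_k=O(1/k^q)$ whenever $0<q\le 2-2p$ and $q<c$. In particular, \eqref{eq:claim} holds for $p\le 4/7$.
\end{theorem}
The proof is in Appendix \ref{app:local}.

\subsection{Accelerated local convergence}

By Proposition \ref{prop:lower}(a), going past $p=4/7$ requires a further hypothesis. Condition (H) is enough.

\begin{theorem}[Accelerated local rate]\label{th:main}
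Under (S) and (H), for every $0<p<1$,
\[
f(\bx_k)-f(\bx^*)=O(1/k^{2p}).
\]
In particular, \eqref{eq:claim} holds. If $f$ is quadratic, the conclusion also holds for $p=1$.
\end{theorem}
The proof is in Appendix \ref{app:energy}. In coordinates where $\bx^*=0$ and $\nabla^2f(0)=I$, each step transfers the amount $\gamma_k\bar\bs_k^T\bs_{k+1}$ from potential to kinetic energy. This term therefore drops out of $\mE_k$, and what remains gives $\mE_k=O(1/k^p)$. The objective error is essentially bounded by the square of the potential.

\section{CONCLUSION}

The local behavior of (\AvgFW) depends on whether the oracle can feed energy into the average. A Lipschitz Hessian limits this effect, and a short energy argument then gives a rate better than $O(1/k^{3/2})$ on the optimal face when $p>3/4$. Smoothness and strong convexity alone allow a persistent orbit.

We do not claim that the exponent $2p$ is optimal. We also leave open whether \eqref{eq:claim} holds for $p>2/5$ on degenerate problems that satisfy (I) and (H) but not (S).

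\appendix

\section{CONVERGENCE PROOFS}\label{app:upper}

Translate so that $\bx^*=0$, and write $\bg_k=\nabla f(\bx_k)$ and $\bg^*=\nabla f(0)$. Then $W_k=-\bg_k^T\bs_k$, and
\begin{equation}\label{eq:opt}
-\bg_k^Ts\le W_k,\qquad (\bg^*)^Ts\ge 0\qquad\text{for all } s\in\mD .
\end{equation}
The points $\bx_k,\bs_k,\bar\bs_k$ lie in $\mD$, so they are bounded. Both $\beta_k$ and $\eta_k$ lie in $[\gamma_k,1]$.

\subsection{Global rate}\label{app:global}

We solve recursions with a form of the lemma of \citet{chung}.

\begin{lemma}[Recursion]\label{lem:rec}
Let $a_k\ge0$, and let $\alpha_k\to0$ with $\liminf k\alpha_k>q>0$. If $a_{k+1}\le(1-\alpha_k)a_k+O(\alpha_kk^{-q})$, then $a_k=O(k^{-q})$.
\end{lemma}
\begin{proof}
There is $\theta\in(0,1)$ with $(1+1/k)^q(1-\alpha_k)\le1-\theta\alpha_k$ for large $k$. So $b_k=k^qa_k$ eventually satisfies $b_{k+1}\le(1-\theta\alpha_k)b_k+C\alpha_k\le\max\{b_k,C/\theta\}$ for a constant $C$.
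\end{proof}

\begin{proof}[Proof of Theorem \ref{th:global}]
Let $e_k=\bg_k^T(\bar\bs_k-\bs_k)=\max_{s\in\mD}\bg_k^T(\bar\bs_k-s)\ge0$. Since $\|\bg_{k+1}-\bg_k\|=O(\gamma_k)$,
\[
e_{k+1}=(1-\beta_{k+1})\,\bg_{k+1}^T(\bar\bs_k-\bs_{k+1})\le(1-\beta_{k+1})e_k+O(\gamma_k).
\]
Lemma \ref{lem:rec} gives $e_k=O(\eta_k)$. By smoothness, $h_{k+1}\le h_k+\gamma_k\bg_k^T(\bar\bs_k-\bx_k)+O(\gamma_k^2)$. Here $\bg_k^T\bar\bs_k=e_k-W_k$, and $\bg_k^T\bx_k\ge h_k$ by convexity. Hence, for a constant $C_0$,
\begin{equation}\label{eq:descent}
h_{k+1}\le(1-\gamma_k)h_k+\gamma_k(C_0\eta_k-W_k).
\end{equation}
Drop $W_k\ge0$ and apply Lemma \ref{lem:rec} with $q=1-p$. Finally, $\frac\mu2\|\bx_k\|^2\le h_k\to0$.
\end{proof}

\subsection{Local rate}\label{app:local}

\begin{lemma}[Error bound]\label{lem:eb}
Under (S), for every $0<q<c$,
\[
\|\bx_k\|=O(W_k+k^{-q})\qquad\text{and}\qquad h_k=O(W_k^2+k^{-q}).
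\]
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto the span of $\mF$, and let $d_k=\|(I-P)\bx_k\|$. Eventually $(I-P)\bs_k=0$. Applying Lemma \ref{lem:rec} first to $\|(I-P)\bar\bs_k\|$ and then to $d_k$ gives $d_k=O(k^{-q})$.

Within its span, $\mF$ contains a ball of some radius $\rho>0$ about $0$. So \eqref{eq:opt} gives $\rho\|P\bg_k\|\le W_k$ and $P\bg^*=0$. Splitting $\bx_k$ into $P\bx_k$ and $(I-P)\bx_k$, we obtain
\[
\mu\|\bx_k\|^2\le(\bg_k-\bg^*)^T\bx_k\le(W_k/\rho+Ld_k)\|\bx_k\|.
\]
This is the first bound. The second follows from $h_k\le\|\bg^*\|d_k+\frac L2\|\bx_k\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:local}]
Let $k$ be large. If $W_k\ge C_0\eta_k$, then \eqref{eq:descent} and $q<c$ give $(k+1)^qh_{k+1}\le k^qh_k$. Otherwise \eqref{eq:descent} and Lemma \ref{lem:eb} give $h_{k+1}=O(\eta_k^2+k^{-q})=O(k^{-q})$. Thus $k^qh_k$ stays bounded.
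\end{proof}

\subsection{Accelerated local rate}\label{app:energy}

\begin{proof}[Proof of Theorem \ref{th:main}]
The method and the hypotheses are preserved by invertible linear changes of variables, so assume $\nabla^2f(0)=I$. Write $\nabla f(x)=\bg^*+x+R(x)$, so that $R(0)=0$. By (H), $\|R(x)-R(y)\|=O((\|x\|+\|y\|)\|x-y\|)$ near $0$. This applies to the iterates, since $\bx_k\to0$ by Theorem \ref{th:global}. The update of $\bx_k$ therefore gives
\[
\bg_{k+1}=(1-\gamma_k)\bg_k+\gamma_k(\bg^*+\bar\bs_k+\br_k),
\]
where
\[
\br_k=R(\bx_k)+\frac{R(\bx_{k+1})-R(\bx_k)}{\gamma_k}
=O\big(\|\bx_k\|\|\bar\bs_k\|+\|\bx_k\|^2+\gamma_k\big).
\]
By Young's inequality, $|\br_k^T\bs_{k+1}|\le\frac12\|\bar\bs_k\|^2+O(\|\bx_k\|^2+\gamma_k)$. Take the inner product of $\bg_{k+1}$ with $-\bs_{k+1}$ and use \eqref{eq:opt}:
\begin{equation}\label{eq:pot}
W_{k+1}\le(1-\gamma_k)W_k-\gamma_k\bar\bs_k^T\bs_{k+1}+\frac{\gamma_k}2\|\bar\bs_k\|^2+\gamma_k\,O(\|\bx_k\|^2+\gamma_k).
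\end{equation}
Next, square the update $\bar\bs_{k+1}=\bar\bs_k+\beta_{k+1}(\bs_{k+1}-\bar\bs_k)$. Since $\eta_{k+1}\le\eta_k$ and $\eta_{k+1}\beta_{k+1}=\gamma_k+O(\gamma_k^2)$,
\begin{equation}\label{eq:kin}
\frac{\eta_{k+1}}2\|\bar\bs_{k+1}\|^2\le\frac{\eta_k}2\|\bar\bs_k\|^2+\gamma_k\bar\bs_k^T\bs_{k+1}-\gamma_k\|\bar\bs_k\|^2+O(\gamma_k\beta_k).
\end{equation}
Add \eqref{eq:pot} and \eqref{eq:kin}. The cross terms cancel, and $\eta_k\le1$ gives
\begin{equation}\label{eq:dissipation}
\mE_{k+1}\le(1-\gamma_k)\mE_k+\gamma_k\,O(\|\bx_k\|^2+k^{-p}).
\end{equation}
By Lemma \ref{lem:eb} and $\bx_k\to0$, we have $\|\bx_k\|^2=o(\mE_k+k^{-p})$. So Lemma \ref{lem:rec} applies with $\alpha_k=(1-o(1))\gamma_k$, and $W_k\le\mE_k=O(k^{-p})$. Lemma \ref{lem:eb} with $q=2p<c$ now gives $h_k=O(k^{-2p})$.

If $f$ is quadratic, then $\br_k=0$ and the term $\|\bx_k\|^2$ is absent from \eqref{eq:dissipation}. Theorem \ref{th:global} is then not needed, and the rest of the argument is valid for $p=1$.
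\end{proof}

\section{LOWER BOUND PROOFS}\label{app:lower}

Identify $\R^2$ with $\CC$, with real inner product $\langle\cdot,\cdot\rangle$. Let $Q=\{z:\re z>0,\ \im z\ge0\}$. The four quadrants $i^jQ$ partition $\CC\setminus\{0\}$.

\subsection{Persistent rotation}

\begin{lemma}[Rotation]\label{lem:rot}
There are $\varepsilon\in(0,1)$, $C$ and $K_0$, depending only on $c$ and $p$, with the following property. Let $K\ge K_0$, and suppose that for $k\ge K$,
\[
v_k=v_{k-1}+\beta_k(\sigma_k-v_{k-1}),\qquad z_{k+1}=z_k+\gamma_k(v_k-z_k),
\]
where $|\sigma_k+i^j|\le\varepsilon$ whenever $z_k\in i^jQ$. If $z_K=\eta_K/2$ and $|v_{K-1}-i|\le\varepsilon$, then
\[
\eta_k/C\le|z_k|\le C\eta_k\qquad\text{for all }k\ge K.
\]
\end{lemma}

\begin{proof}
We show that a limiting flow maps a box of states strictly inside itself after each quarter turn, and then that the iteration does the same.

\emph{The flow.} Start the system $\dot Z=v$, $\dot v=-1-v$ from a point of
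\[
B=\big\{(\xi,\,u+iw):\ \tfrac14\le\xi\le1,\ \ 0\le u\le1,\ \ \tfrac12\le w\le1\big\}.
\]
The solution $X(t)=(Z(t),v(t))$ is
\[
Z(t)=\xi-t+(1+u+iw)(1-e^{-t}),\qquad v(t)=-1+(1+u+iw)e^{-t}.
\]
The function $\re Z$ is concave, at least $1/4$ at $t=0$, and negative at $t=3$. So it has a unique zero $T\in(0,3)$, and
\begin{equation}\label{eq:cross}
\re Z(t)\ge\frac{T-t}{12}\quad(0\le t\le T),\qquad \re Z(t)\le\frac{T-t}{12}\quad(t\ge T).
\end{equation}
Rotating back by a quarter turn gives $-iX(T)=(\xi',u'+iw')$, where
\[
\xi'=w(1-e^{-T}),\qquad u'=we^{-T},\qquad w'=1-(1+u)e^{-T}.
\]
All three numbers lie in $(0,1)$, with $w'>0$ by \eqref{eq:cross}. The equation $\re Z(T)=0$ reads $T=\xi+u+w'$. Hence
\[
(1-w')e^{w'}=(1+u)e^{-u}e^{-\xi}\le e^{-1/4}<\tfrac12e^{1/2}.
\]
Since $(1-t)e^t$ decreases on $[0,1]$, we get $w'>1/2$, and then $\xi'\ge ww'>1/4$. By continuity and compactness, $(\xi',u',w')$ satisfies the inequalities defining $B$ with a uniform margin.

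\emph{The iteration.} Put $Z_k=z_k/\eta_k$ and $X_k=(Z_k,v_{k-1})$. Call a state \emph{good} if its first entry is in $Q$ and it lies within $\varepsilon$ of $B$. The state $X_K$ is good. Let $\delta=\varepsilon+\beta_{K_0}+\eta_{K_0}$. In the rest of this proof, implied constants depend only on $c$ and $p$.

Suppose that $X_k$ is good, and let $l\le\infty$ be the first later index with $Z_l\notin Q$. We have $\eta_j/\eta_{j+1}=1+O(\gamma_j)$ and $\gamma_j=\beta_j\eta_j$. So for $k\le j<l$,
\[
X_{j+1}=X_j+\beta_j\big[(v_{j-1},\,-1-v_{j-1})+O(\delta)(1+\|X_j\|)\big].
\]
This is a perturbed Euler scheme for the flow. Start $X(t)$ at the point of $B$ nearest to $X_k$, and set $t_j=\beta_k+\dots+\beta_{j-1}$. The discrete Gr\"onwall inequality gives
\begin{equation}\label{eq:track}
\|X_j-X(t_j)\|=O(\delta)\qquad\text{whenever } k\le j\le l \text{ and } t_j\le4 .
\end{equation}
Take $\delta$ small. On $[0,4]$ we have $\im v(t)\ge e^{-4}/2$. So $\im v_{j-1}>0$ for these $j$, and inductively $\im z_j\ge0$. Leaving $Q$ therefore means $\re Z_j\le0$. Since $\sum_j\beta_j=\infty$, \eqref{eq:cross} and \eqref{eq:track} show that $l$ is finite and $t_l=T+O(\delta)$.

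Thus $-iX_l=(\xi',u'+iw')+O(\delta)$. By the uniform margin, three of its four real coordinates satisfy the inequalities defining $B$. The fourth is $\im(-iZ_l)=-\re Z_l$. It is the overshoot of a single step, so it is nonnegative and $O(\beta_{K_0})$. Choosing first $\varepsilon$ small and then $K_0$ large makes $-iX_l$ good.

The recursion and the condition on $\sigma_k$ are invariant under multiplication by $-i$, so this step can be repeated forever. Finally, $Z(t)\ne0$ on $[0,4]$ for every start in $B$. By compactness and \eqref{eq:track}, $|Z_j|$ is bounded above and below by positive constants.
\end{proof}

\subsection{A planar objective}

\begin{lemma}[Objective]\label{lem:phi}
For each $\varepsilon\in(0,1)$ there are $a=e^{i\alpha}$ with $0<\alpha\le\varepsilon/2$, and a strongly convex $\phi:\CC\to\R$ with Lipschitz gradient, such that:
\begin{itemize}
\item $\phi$ is homogeneous of degree two and $\phi(iz)=\phi(z)$;
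\item for $z\in i^jQ$, the angle between $\nabla\phi(z)$ and $i^ja$ is at most $\pi/4$.
\end{itemize}
\end{lemma}
\begin{proof}
For even $N$, let $\phi_0=\frac12\|\cdot\|_N^2+\frac1{2N}\|\cdot\|_2^2$, where $\|\cdot\|_N$ is the $\ell_N$ norm. This function is strongly convex and has the first property. Its Hessian is continuous off the origin and homogeneous of degree zero, so its gradient is Lipschitz.

For fixed $\tau\in(0,1)$, the vector $\nabla\phi_0(1+i\tau)$ has positive coordinates and tends to $1$ as $N\to\infty$. Taking $\tau$ near $1$ and then $N$ large, we get
\[
\arg\nabla\phi_0(1+i\tau)-\arctan\tau=\alpha-\pi/4\qquad\text{with } 0<\alpha\le\varepsilon/2.
\]
Set $\phi(z)=\phi_0(e^{i\arctan\tau}z)$. Then $\arg\nabla\phi(1)=\alpha-\pi/4$ and $\arg\nabla\phi(i)=\alpha+\pi/4$.

The map $\nabla\phi$ is continuous, injective and homogeneous, and $\langle\nabla\phi(z),z\rangle>0$ for $z\ne0$. So $\arg\nabla\phi(z)$ is monotone in $\arg z$ and stays within $\pi/2$ of it. This proves the second property for $j=0$. The other cases follow by symmetry.
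\end{proof}

Fix $\varepsilon$ from Lemma \ref{lem:rot}, then $a$ and $\phi$ from Lemma \ref{lem:phi}, and let $S=\conv\{\pm a,\pm ia\}$. For $z\in i^jQ$, the corner $-i^ja$ minimizes $\langle\nabla\phi(z),\cdot\rangle$ over $S$. When two corners tie, we let the oracle return this one. The minimum value is $-\omega(z)$, where $\omega(z)\ge|\nabla\phi(z)|/\sqrt2=\Omega(|z|)$.

\subsection{The two examples}

\begin{proof}[Proof of Proposition \ref{prop:lower}(a)]
We add to $S$ a distant apex. It is chosen only once, and it delivers the iterates to the initial state of Lemma \ref{lem:rot}.

The weights of $\bs_0$ in $\bar\bs_k$ and in $\bx_k$ are, respectively, $b_k$ and $\theta_k$, where
\[
b_k=\prod_{j=1}^k(1-\beta_j),\qquad \theta_1=1,\qquad \theta_{k+1}=(1-\gamma_k)\theta_k+\gamma_kb_k .
\]
By induction $\theta_k>\theta_{k+1}>b_k$, and two uses of Lemma \ref{lem:rec} give $\theta_k\to0$. Since $\sum_j(\beta_j-\gamma_j)=\infty$, we also have
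\[
\frac{b_{K-1}}{\theta_K}\le\prod_{j=1}^{K-1}\frac{1-\beta_j}{1-\gamma_j}\longrightarrow0\qquad(K\to\infty).
\]
For large $K$, set $A=ia+(\eta_K/2-ia)/\theta_K$ and define a problem on $\CC\times\R$ by
\[
\mD=\conv\big((S\times\{0\})\cup\{(A,1)\}\big),\qquad
f(z,y)=\phi(z)+\frac{\phi(a)}{\theta_K}\,y+\frac{y^2}2,\qquad \bx_0=(ia,0).
\]
Then $\bx^*=0$, and both $\mF$ and $\lmo_\mD(\bx^*)$ equal the base $S\times\{0\}$.

In the linear subproblem at $(z,y)\in\mD$, the best point of the base has value $-\omega(z)\le0$. The apex has value
\[
y+\theta_K^{-1}\big[\langle\nabla\phi(z),\theta_KA\rangle+\phi(a)\big].
\]
As $K\to\infty$ we have $\theta_KA\to-ia$. At $z=ia$ the bracket tends to $-2\phi(ia)+\phi(a)<0$, so $\bs_0$ is the apex when $K$ is large. For large $K$, the bracket is positive if $z\in-iQ$, by Lemma \ref{lem:phi}, and also if $|z|\le C\eta_K$. At such points every oracle solution lies in the base.

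Let $z_k$ and $v_k$ be the planar parts of $\bx_k$ and $\bar\bs_k$. If $k\le K$ and $\bs_1,\dots,\bs_{k-1}$ all equal $(ia,0)$, then
\[
z_k=ia+\theta_k(A-ia)=\Big(\frac{\theta_k}{\theta_K}-1\Big)(-ia)+\frac{\theta_k}{\theta_K}\cdot\frac{\eta_K}2 .
\]
For $k<K$ this point lies in $-iQ$, so $\bs_k=(ia,0)$ as well. By induction,
\[
z_K=\frac{\eta_K}2,\qquad v_{K-1}=ia+\frac{b_{K-1}}{\theta_K}\Big(\frac{\eta_K}2-ia\Big),
\]
and $|v_{K-1}-i|\le\varepsilon$ for large $K$. Fix such a $K\ge K_0$.

Continue from step $K$ with the oracle restricted to the base. Lemma \ref{lem:rot} gives $\eta_k/C\le|z_k|\le C\eta_k\le C\eta_K$. So the restriction changes nothing, and this is a run of (\AvgFW) on $\mD$. It satisfies (I) and (S) from $k=1$ on, and $h_k\ge\phi(z_k)=\Omega(\eta_k^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}(b)]
We may assume $1-p<q\le2-2p$. Choose $m\ge2$ so large that
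\[
q':=\frac m{m-1}\Big(1-p-\frac q2\Big)\quad\text{satisfies}\quad 0\le q'<\frac q2 .
\]
Keep $K$ and $A$ from part (a), and add a real coordinate $\nu$. Let $\mD$ be the convex hull of the apex $(A,1,1)$ and the squares
\[
\big(1-\tfrac\varepsilon2(1-\tau)\big)S\times\{0\}\times\{\tau^m\},\qquad0\le\tau\le1 .
\]
Add $\kappa\nu^2/2$ to the objective, with $\kappa>0$, and start from $(ia,0,1)$. Again $\bx^*=0$, and $\lmo_\mD(\bx^*)$ is the base $\mD\cap\{y=0\}$.

Consider the linear subproblem at $(z,y,\nu)$, with $z\in i^jQ$ and $\nu>0$. The best point of the base is the corner in the direction $-i^ja$ of the square with
\begin{equation}\label{eq:tau}
\tau=\min\Big\{1,\ \Big(\frac{\varepsilon\,\omega(z)}{2m\kappa\nu}\Big)^{1/(m-1)}\Big\}.
\end{equation}
Its planar part is within $\varepsilon$ of $-i^j$, and its value is at most $0$. The value of the apex exceeds that in part (a) by $\kappa\nu$.

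Write $\tau_k$ for \eqref{eq:tau} at $\bx_k$. Choose $\kappa$ so small that $\bs_0$ is still the apex and $\tau_k=1$ for $1\le k<K$. Then $z_K$ and $v_{K-1}$ are unchanged. As in part (a), (I) holds from $k=1$ on and $|z_k|=\Omega(\eta_k)$.

Suppose that $h_k=O(k^{-q})$. Since $h_k\ge\kappa\nu_k^2/2$, we get $\nu_k=O(k^{-q/2})$. Then \eqref{eq:tau} gives $\tau_k^m=\Omega(k^{-q'})$. But $\nu_k$ is a convex combination of $1,\tau_1^m,\dots,\tau_{k-1}^m$, so $\nu_k=\Omega(k^{-q'})$. This contradicts $q'<q/2$.
\end{proof}

\end{document}
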